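# Unbiased auto-encoders in generative diffusion: rigidity from two noise levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion model built on a two-layer auto-encoder has no architectural bias at a given noise level if the network can represent the Bayes denoiser there. We determine when this happens, allowing any finite width, any continuous activations and new weights at every level. For Gaussian mixtures with bounded centroids and a common isotropic covariance, exactness at two levels forces the centroids to have independent coordinates in an orthonormal basis. Exactness at one level does not. If the covariance has $J$ distinct eigenvalues, the threshold for rigidity is exactly $J+1$ levels. For an arbitrary target on $\mathbb R^d$ we prove a dichotomy. Either the target has an explicit product structure and width $d$ is exact at every level, or at all but countably many levels error $\varepsilon$ requires width $\Omega(\log(1/\varepsilon))$. For tanh networks, depth creates no further exact cases.

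## Introduction

A flow or diffusion model generates samples by following a learned denoiser [2]. Part of its error comes from limited data and training. The rest comes from the architecture, and is absent only if the network can express the Bayes denoiser of the target.

Cui, Pehlevan and Lu [1] study this architectural bias for a two-layer denoising auto-encoder (DAE) of finite width. They train it on Gaussian mixtures with bounded centroids, using a grid $\mathcal G$ of interpolation times that is a single point in most of their experiments. Their model reproduces a mixture of two clusters well, but distorts a mixture of three. This suggests a question: *for which targets, and which grids, can some width and activation remove the bias entirely?*

The difficulty is that a network may have many more units than the data has dimensions, with linearly dependent weights that move with the noise level. Interactions between such units can cancel. For example,
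$$s^{-9/2}(y_1-y_2)(y_2-y_3)(y_1-y_3)\,e^{-|y|^2/2s}\tag{1}$$
solves the heat equation on $\mathbb R^3$. At every time $s$, its logarithmic gradient is a linear term plus three non-orthogonal units. We show that no probability density can behave in this way.

### Main contributions

- We find the exact set of unbiased noise levels for every mixture with bounded centroids and a common covariance. Two levels force a product structure for isotropic clusters, with a stability statement that is uniform in the dimension. In general, the sharp number of levels is one more than the number of distinct eigenvalues of the covariance.
- We classify all probability measures that are unbiased at uncountably many levels, without moment or regularity assumptions. For every other measure, the bias at width $r$ is at least $e^{-Cr}$ outside a countable set of levels. This exceptional set can be infinite.
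- We show that a tanh network of any depth is exact only where a two-layer network is. In particular, no finite tanh or ReLU network computes the denoiser of the three-cluster example of [1] at any noise level.

All results are proved in full, with the longer proofs in the appendices.

### Related works

**Exactly representable targets–** One tanh unit represents the denoiser of a binary isotropic mixture, which is the setting of [3, 4]. Boffi et al. [5] use the fact that independent components in orthogonal subspaces have an additive score. Vincent [6] relates tied DAEs to energy-based models at a fixed noise level, and Example 1 below follows his observation. These are sufficient conditions. We prove necessary ones, for networks of unrestricted width.

**Approximation by shallow denoisers–** Upper bounds are given in [5, 7]. Dogariu and Bruna [8] prove width lower bounds that grow with the dimension, for specific families of targets. Their bounds are much larger than ours on those families, while ours applies to every target that is not exact at all levels. Levine and Weiss [9] describe the samples produced by linear, polynomial and bottleneck denoisers.

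**Rigidity theorems–** If the weights are assumed linearly independent, our question is close to the Darmois–Skitovich theorem [10]. We make no such assumption. Annihilating ridge functions by directional derivatives is classical [11].

Wang [12] uses the heat operator to show that the zeros of certain Jacobi forms are simple and define a root system; see also Aoki and Kawanoue [13]. The same mechanism appears in Appendices C.1 and C.2, here for moving hyperplanes and without a lattice. We then use positivity to exclude every non-orthogonal root system. The zonotopes in Appendix B.2 are inscribed, a class studied in [14].

That complex singularities reveal the depth of a tanh network is due to Fefferman [15] and was developed in [16]. We give a self-contained proof of the form we need, using differential-field arguments in the style of [17].

## 1 Problem formulation

**Denoising–** Let $x_1\sim\rho$ and $x_0\sim\mathcal N(0,I_d)$ be independent. Dividing the interpolant $\alpha_tx_0+\beta_tx_1$ by $\beta_t$ gives $y=x_1+\sqrt s\,x_0$. We call $s=\alpha_t^2/\beta_t^2\in(0,\infty)$ the *noise level*. The density of $y$ and the Bayes denoiser are
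$$p_s(z)=(2\pi s)^{-d/2}\int e^{-(z-x)\cdot(z-x)/2s}\rho(dx),\qquad f_s^\star(y)=\mathbb E[x_1\mid y]=y+s\nabla\log p_s(y).$$
The dot product is extended bilinearly to $\mathbb C^d$. Then $p_s(z)$ is holomorphic in $(s,z)$ for $\operatorname{Re}s>0$, and for real $s>0$,
$$\partial_sp_s=\tfrac12\Delta p_s,\qquad |p_s(z)|\le(2\pi s)^{-d/2}e^{|\operatorname{Im}z|^2/2s}.\tag{2}$$

**Architecture–** Let $\mathcal F_r$ be the set of maps
$$f(y)=By+c+\sum_{i=1}^ru_i\,\sigma_i(w_i\cdot y),$$
where $B$ is a matrix, $c,u_i\in\mathbb R^d$, the $w_i$ are real unit vectors, and the $\sigma_i$ are continuous. We allow a different member of $\mathcal F_r$ at each level. This contains the width-$r$ DAE of [1], tied or untied, with any time encoding.

**Bias–** Define
$$\mathcal B_r(s)=\inf_{f\in\mathcal F_r}\int|f-f_s^\star|^2p_s,\qquad \mathcal S=\{s>0:\ \mathcal B_r(s)=0\text{ for some }r\ge1\}.$$
Thus $\mathcal B_r(s)$ is the excess denoising risk left after perfect training on unlimited data. We call the levels in $\mathcal S$ *unbiased*. The bias on a finite grid $\mathcal G$ can be removed exactly when all its levels lie in $\mathcal S$.

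**Target density–** We call $\rho$ *split* if it is the law of
$$\sum_{i=1}^k\xi_ia_i+\Gamma,\qquad a_i\cdot\Sigma^na_j=0\quad\text{for all }i\ne j,\ n\ge0.\tag{3}$$
Here the $a_i$ are nonzero vectors, the $\xi_i$ are real random variables, and $\Gamma\sim\mathcal N(\mu_0,\Sigma)$ with $\Sigma\succeq0$. The variables $\xi_1,\dots,\xi_k,\Gamma$ are independent. The case $n=0$ gives $k\le d$. In words, $\rho$ is a product over orthogonal subspaces, each containing at most one non-Gaussian direction.

## 2 Precise characterization of the unbiased levels

### 2.1 Analysis of a single level

The density $p_s$ is positive on $\mathbb R^d$, but it generally vanishes in $\mathbb C^d$. These zeros govern the bias. Call $s$ *flat* if $Z_s=\{z\in\mathbb C^d:p_s(z)=0\}$ is a possibly empty union of hyperplanes $\{w\cdot z=c\}$, with $w$ a real unit vector and $c\in\mathbb C$.

**Result 2.1 (Complex zeros).** *Let $\rho$ be any probability measure. If $s$ is not flat, there is $C$ such that $\mathcal B_r(s)\ge e^{-Cr}$ for all $r\ge1$. Moreover, the following are equivalent:*

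*(a) $\mathcal B_r(s)=0$.*

*(b) The level $s$ is flat, with at most $r$ normal directions.*

*(c) For some $k\le r$,*
$$p_s(z)=e^{q(z)}\prod_{i=1}^kF_i(w_i\cdot z).\tag{4}$$
*Here $q$ is a real polynomial of degree at most two, the $w_i$ are pairwise non-parallel real unit vectors, and each $F_i$ is entire, is positive on $\mathbb R$, and has a zero.*

*(d) $f_s^\star\in\mathcal F_r$.*

In particular, diverging weights or degenerating activations cannot remove a bias that no actual network of the same width removes.

### 2.2 Analysis of a finite grid

Consider the mixtures of [1] with a common covariance, $\rho=\pi*\mathcal N(0,\Sigma)$, where $\pi$ is the law of the centroids. Put $A_s=(\Sigma+sI)^{-1}$ and let $\nu_s$ be the probability measure proportional to $e^{-\mu\cdot A_s\mu/2}\pi(d\mu)$. Then
$$p_s(y)\propto e^{-y\cdot A_sy/2}\int e^{\mu\cdot A_sy}\,\nu_s(d\mu).\tag{5}$$

**Result 2.2 (Finite grids).** *Suppose $\pi$ has compact support and $\Sigma\succeq0$ has $J$ distinct eigenvalues.*

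*(i) A level $s$ is unbiased if and only if $\nu_s$ is the law of a finite sum*
$$\mu_0+\sum_{i=1}^kS_ia_i,\tag{6}$$
*where the $a_i$ are nonzero and pairwise non-parallel, the $S_i$ are independent, and the support of each $S_i$ has convex hull $[-1,1]$.*

*(ii) If this holds at one level $s$, then*
$$\mathcal S=\{s'>0:\ a_i\cdot A_{s'}a_j=a_i\cdot A_sa_j\ \text{ for all }i\ne j\}.$$

*(iii) If $J+1$ levels are unbiased, then $\rho$ is split and every level is unbiased. The number $J+1$ is optimal: any set of $J$ levels equals $\mathcal S$ for some four-cluster mixture in $\mathbb R^{2J}$ whose covariance has $J$ distinct eigenvalues.*

At one level, the number of directions in (6) is unlimited. A second level makes them orthogonal for the definite form $A_{s'}-A_s$, so at most $d$ of them remain. For isotropic clusters, the conclusion is stable and survives the limit $d\to\infty$ taken in [1].

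**Corollary 2.3 (Stability).** *Fix levels $s\ne s'$, integers $r,d_0\ge1$, and numbers $\Lambda\ge0$ and $R,\varepsilon>0$. There is $\delta>0$, independent of $d$, with the following property. Let $\Sigma=\Lambda I_d$, and let $\pi$ be supported in the ball of radius $R$ of a $d_0$-dimensional subspace. If $\mathcal B_r(s)+\mathcal B_r(s')<\delta$, then $\pi$ is within Wasserstein-2 distance $\varepsilon$ of a law with independent coordinates in an orthonormal basis.*

### 2.3 Arbitrary targets

The next result also covers cluster-dependent covariances, unbounded centroids and heavy tails.

**Result 2.4 (Dichotomy).** *Let $\rho$ be any probability measure on $\mathbb R^d$.*

*(i) If $\rho$ is split, then $f_s^\star\in\mathcal F_d$ for every $s>0$.*

*(ii) Otherwise, for every $s$ outside a countable set there is $C=C(\rho,s)$ such that $\mathcal B_r(s)\ge e^{-Cr}$ for all $r\ge1$. In particular, $\mathcal S$ is at most countable.*

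In case (ii), the excess risk integrated over $t\in(0,1)$ is also at least $e^{-C'r}$ for the schedule $\alpha_t=1-t$, $\beta_t=t$. Indeed, for some integer $n$, the times at which (ii) holds with $C=n$ have positive outer measure.

The proof shows that hyperplanes of zeros which stay flat under the heat flow must be permuted by reflections in one another, as in (1). If two of them are neither parallel nor orthogonal, reflections and complex conjugation produce a zero in $\mathbb R^d$. This contradicts positivity.

## 3 Dependence on the training grid

**Example 1– A single training time.** Take the schedule $\alpha_t=1-t$, $\beta_t=t$ and the grid $\mathcal G=\{1/2\}$ of the main experiments in [1]. Then $s=1$ and the network input is $x=y/2$. Consider any tied DAE
$$x\mapsto bx+\sum_{j=1}^rw_j\tanh(w_j\cdot x+v_j),\qquad0\le b<2,$$
with weights $w_j$ of arbitrary length.

Set $\Lambda=b/(2-b)$ and $\Sigma=\Lambda I$. Choose $\pi$ so that $\nu_1$ is the law of $(1+\Lambda)\sum_jS_jw_j$, where the $S_j$ are independent and take the values $-1,0,1$ with weights proportional to $e^{-2v_j},2,e^{2v_j}$. By (5),
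$$p_1(y)\propto e^{-|y|^2/2(1+\Lambda)}\prod_j\cosh^2(w_j\cdot y/2+v_j),$$
so $f_1^\star$ is exactly the given DAE.

Thus *every* such network is Bayes optimal on this grid for a mixture of at most $3^r$ clusters. Yet if two of its weights are neither parallel nor orthogonal, Result 2.2(ii) gives $\mathcal S=\{1\}$. No network of finite width is then exact for that mixture at any other level.

**Example 2– Infinitely many unbiased levels.** Without bounded centroids, no finite number of levels forces a split target. Let $T=\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, and let $u$ be a unit eigenvector for its eigenvalue $\varphi=(1+\sqrt5)/2$. Take $\Sigma=uu^\top$ and $\pi(\mu)\propto e^{-|\mu|^2/2}$ on $\mathbb Z^2$. Then $\nu_s(\mu)\propto e^{-\mu\cdot(I+A_s)\mu/2}$.

For $n\ge1$, the columns $a,a'$ of $T^n$ form a basis of $\mathbb Z^2$. In the eigenbasis of $T$ one finds
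$$a\cdot(I+A_s)a'=u_1u_2\Big(\varphi^{2n}\,\frac{2+s}{1+s}-\varphi^{-2n}\,\frac{1+s}{s}\Big).$$
This vanishes at $s_n=(1-\varphi^{-4n})^{-1/2}-1$. At that level the integral in (5) is a product of two theta functions, of $a\cdot A_sy$ and $a'\cdot A_sy$. Hence $\mathcal B_2(s_n)=0$ for every $n$.

Both theta functions have zeros, and at $s=s_n$ the corresponding normals satisfy
$$A_sa\cdot A_sa'=-\frac{2u_1u_2\varphi^{2n}}{s(1+s)^2}\ne0.$$
For a split target, distinct normal directions are orthogonal, by (9) below. So this target is not split, and "countable" cannot be replaced by "finite" in Result 2.4.

## 4 Failure modes: three clusters, at any depth

The support of (6) has a centrally symmetric convex hull. A mixture of three non-collinear clusters with a common covariance therefore has $\mathcal S=\emptyset$. The bias observed for such a target in [1] can be reduced by changing the width or activation, but it cannot be removed. The deep DAEs proposed in the appendix of [1] cannot be exact either, for the two activations used in that work.

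**Result 4.1 (Depth).** *Suppose $f_s^\star$ is computed by a finite feedforward tanh network with affine readout, of any depth and with any linear skip connections. Then it is computed by a two-layer tanh network with a linear skip connection, so $s\in\mathcal S$. If it is computed by a finite ReLU network, then $\rho$ is Gaussian.*

Results 2.2(iii) and 2.4 therefore also restrict exact deep tanh denoisers to split targets. By contrast, (5) shows that a single softmax layer with a linear skip connection is exact for every finite mixture with a common covariance.

### Conclusions

Two-layer denoisers are exact on an interval of noise levels only for split targets. For isotropic mixtures with bounded centroids, two levels already force this. Exactness at a single training time carries no such information.

These statements concern the denoiser, and do not exclude that an inexact drift reaches the correct terminal law. We do not claim that the rate $e^{-Cr}$ is optimal. For deep networks we prove only that exact representation fails, with no rate.

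## A Derivation of Result 2.1

Write $p=p_s$ and $Q=[-1,1]^d$. The class $\mathcal F_r$ is invariant under $f\mapsto(f-y)/s$, and $p$ is bounded below on $Q$. It therefore suffices to bound the $L^2(Q)$ distance from $\nabla\log p$ to $\mathcal F_r$.

Regular points are dense in $Z_s$. Near such a point $z_*$ we have $p=h^mg$, with $h(z_*)=0$, $g(z_*)\ne0$ and normal $n=\nabla h(z_*)\ne0$.

### A.1 The cost of a missing direction

**Lemma A.1.** *Fix $z_*$ and $\eta>0$. There is $C$ such that, for all $r\ge1$, every $f\in\mathcal F_r$ with $\operatorname{dist}(n,\mathbb Cw_i)\ge\eta$ for all $i$ satisfies $\|f-\nabla\log p\|_{L^2(Q)}\ge e^{-Cr}$.*

*Proof.* Write $a\lesssim b$ for $a\le e^{Cr}b$, with $C$ independent of $r$ and $f$.

The real or imaginary part of the component of $n$ orthogonal to $w_i$ gives a real unit vector $v_i\perp w_i$ with $|v_i\cdot n|\ge\eta/2$. Fix a coordinate vector $e$ with $e\cdot n\ne0$, and set
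$$k=r+3,\qquad D=\partial_e^2\prod_{i=1}^r\partial_{v_i},\qquad G=\frac{D\,\partial_e\log p}{(k-1)!},\qquad N=p^kG.$$
Then $N$ is entire, and $D(e\cdot f)=0$ in the sense of distributions.

*Upper bound.* Let $z$ range over a fixed bounded set, with $p(z)\ne0$. For a small constant $c$, we have $|p(z+\zeta)/p(z)-1|\le1/2$ whenever $|\zeta|\le c|p(z)|$. Apply Cauchy's estimate to the logarithm of this ratio, with radius $c|p(z)|/k$ in each of the $k$ directions of differentiation. This gives $|N(z)|\le(k/c)^k/(k-1)!$. Hence $|N|\lesssim1$ on every fixed bounded set.

*Lower bound at a complex point.* The function $h^kG$ is holomorphic near $z_*$, and its value at $z_*$ is $\pm m(e\cdot n)^3\prod_iv_i\cdot n$. Apply the maximum principle on a fixed small disc $\{z_*+\zeta e\}$ whose boundary avoids $Z_s$. It gives a boundary point $z_1$ with $|N(z_1)|\gtrsim1$.

*Lower bound on a real cube.* Let $Q'=[-\frac12,\frac12]^d$, and let $P$ be a centred polydisc containing $Q$ and the disc above. Expansion in Legendre polynomials gives $L\ge1$ such that $\sup_P|T|\le L^j\|T\|_{L^2(Q')}$ for all $j\ge1$ and all polynomials $T$ of degree at most $j$.

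By the upper bound on the dilate $4LP$, the degree-$j$ Taylor polynomial of $N$ has error at most $e^{Cr}(2L)^{-j}$ on $P$. Therefore
$$|N(z_1)|\le L^j\|N\|_{L^2(Q')}+2^{1-j}e^{Cr}.$$
Taking $j$ to be a large multiple of $r$ gives $\|N\|_{L^2(Q')}\gtrsim1$, and so $\|G\|_{L^2(Q')}\gtrsim1$.

*Duality.* Let $\psi=G\prod_{l=1}^d(1-y_l^2)^k$. Extended by zero outside $Q$, it is of class $C^{k-1}$, and $D$ has order $k-1$. The formula for $\psi$ is holomorphic and $\lesssim1$ on a fixed complex neighbourhood of $Q$. Cauchy's estimate thus gives $|D\psi|\lesssim(k-1)!$ on $Q$. Integrating by parts,
$$1\lesssim\int_QG\psi=\frac{\pm1}{(k-1)!}\int_Qe\cdot(\nabla\log p-f)\,D\psi\lesssim\|f-\nabla\log p\|_{L^2(Q)}.\qquad\square$$

### A.2 Flatness and factorization

Suppose the normal at some regular point is not a complex multiple of a real vector. By compactness of the real sphere, one value of $\eta$ works for all $f$. Lemma A.1 then gives $\mathcal B_r(s)\ge e^{-Cr}$.

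Otherwise, the ratios of the coordinates of $\nabla h$ are real-valued holomorphic functions on the regular part of $Z_s$, so they are locally constant. Near each regular point, $Z_s$ is then a hyperplane with real normal. By the identity theorem, $p$ vanishes on the whole hyperplane. These hyperplanes are irreducible components of $Z_s$, so they form a locally finite family whose union is $Z_s$. Thus $s$ is flat, which proves the first assertion.

(a)⇒(b). By the above, $s$ is flat. Suppose there are $r+1$ distinct normal directions, and fix a regular point for each. For small $\eta$, a line $\mathbb Cw_i$ is within $\eta$ of at most one of these normals. So Lemma A.1 applies to each $f\in\mathcal F_r$ at one of the $r+1$ points, contradicting (a). Note that this uses only that $f_s^\star$ lies in the $L^2(Q)$ closure of $\mathcal F_r$.

(b)⇒(c). Consider the offsets $c$ of the hyperplanes with normal $w_i$, counted with multiplicity. They are non-real and invariant under conjugation. They are also zeros of $\zeta\mapsto p(\zeta w_i)$, which has order at most two by (2). Their canonical product $F_i$ therefore has order at most two and is positive on $\mathbb R$.

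The quotient $p(z)/\prod_iF_i(w_i\cdot z)$ is entire and has no zeros, so it equals $e^q$ with $q$ real on $\mathbb R^d$. By Hadamard's theorem, $q$ has degree at most two on each complex line through the origin. Hence it is a polynomial of degree at most two.

(c)⇒(d) follows by taking the logarithmic gradient, and (d)⇒(a) is immediate. $\square$

## B Derivation of Result 2.2 and Corollary 2.3

For a compactly supported law $\nu$, put $K_\nu(x)=\log\int e^{x\cdot\mu}\nu(d\mu)$, and let $\nu^x$ be the law proportional to $e^{x\cdot\mu}\nu$. The derivatives of $K_\nu$ at $x$ are the cumulants of $\nu^x$. In particular, $\nabla K_\nu$ is bounded.

### B.1 One level

If $\nu=\nu_s$ has the form (6), then (5) gives $s\in\mathcal S$. Conversely, if $s\in\mathcal S$, then (4) and (5) give
$$K_\nu(x)=\tilde q(x)+\sum_{i=1}^kg_i(a_i\cdot x),$$
with $\deg\tilde q\le2$, smooth $g_i$ and pairwise non-parallel $a_i$.

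For almost every $n\in\mathbb R^d$, the function $n\cdot\mu$ has a unique maximizer on the support of $\nu$. Then $\nu^{Rn}$ tends to a point mass as $R\to\infty$, so all derivatives of $K_\nu$ of order at least two tend to zero at $Rn$.

Fix $j$. For $l\ne j$, choose $v_l\perp a_l$ with $v_l\cdot a_j\ne0$. The operator $\partial_{a_j}^3\prod_{l\ne j}\partial_{v_l}$ sends $K_\nu$ to a nonzero multiple of $g_j^{(k+2)}(a_j\cdot x)$. Hence $g_j^{(k+2)}\to0$ at $\pm\infty$.

Now fix $i$, and choose $n$ with
$$n\cdot a_i=0,\qquad n\cdot a_j\ne0\quad(j\ne i).\tag{7}$$
Let $\lambda_i$ be a weak limit point of $\nu^{Rn}$ as $R\to\infty$. Along a subsequence, $K_\nu(Rn+x)-K_\nu(Rn)\to K_{\lambda_i}(x)$ with all derivatives. So all derivatives of order $k+2$ of $K_{\lambda_i}(x)-g_i(a_i\cdot x)$ vanish, and this difference is a polynomial.

For $v\perp a_i$, the function $\theta\mapsto K_{\lambda_i}(\theta v)$ is then a polynomial with bounded derivative, hence affine. Thus $\lambda_i$ is supported on a line parallel to $a_i$. Likewise, $K_\nu-\sum_iK_{\lambda_i}$ is a polynomial with bounded gradient, hence affine. So $\nu$ is a translate of $\lambda_1*\dots*\lambda_k$. Removing point masses, centring and rescaling gives (6). This proves (i).

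### B.2 Two levels

Let $\nu_s$ have the form (6). Suppose first that $a_i\cdot(A_{s'}-A_s)a_j=0$ for all $i\ne j$. Then $d\nu_{s'}/d\nu_s$, evaluated at $\mu_0+\sum_i\theta_ia_i$, is a product of positive functions of the individual $\theta_i$. So $\nu_{s'}$ has the form (6), and $s'\in\mathcal S$.

Conversely, let $s'\in\mathcal S$ with $s'\ne s$. The laws $\nu_s$ and $\nu_{s'}$ have the same support. Its support function is $\mu_0\cdot x+\sum_i|a_i\cdot x|$, which determines $\mu_0$ and the vectors $\pm a_i$. Hence $\nu_{s'}$ is the law of $\mu_0+\sum_iS_i'a_i$, with the same $\mu_0$ and $a_i$.

By symmetry we may assume $s'<s$. Then $\langle x,x'\rangle=\frac12x\cdot(A_{s'}-A_s)x'$ is an inner product, and with its norm,
$$\nu_{s'}\propto e^{-\|\mu\|^2}\nu_s.\tag{8}$$

Tilt both laws by $e^{Rn\cdot\mu}$, with $n$ as in (7), and let $R\to\infty$. This leaves $S_i$ and $S_i'$ unchanged. For $j\ne i$, it pushes $S_j$ and $S_j'$ to $\operatorname{sign}(n\cdot a_j)$. Put $e=\sum_{j\ne i}\operatorname{sign}(n\cdot a_j)a_j$. Relation (8) passes to the limit, so the density of $S_i'$ with respect to $S_i$ is proportional to
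$$\exp\big(-\theta^2\|a_i\|^2-2\theta\langle\mu_0+e,a_i\rangle\big).$$
Replacing $n$ by $-n$ changes $e$ to $-e$. Since $S_i$ is not constant, $\langle e,a_i\rangle=0$.

Let $X=\sum_iS_ia_i$. The product of the densities above and (8) give two expressions for $\nu_{s'}$. Comparing them, the common factor $e^{-2\langle\mu_0,X\rangle}$ cancels. So there is a constant $c$ such that, almost surely,
$$\mathbb E\big[e^{H(S)}\mid X\big]=c,\qquad H(\theta)=\Big\|\sum_i\theta_ia_i\Big\|^2-\sum_i\theta_i^2\|a_i\|^2=\sum_{i\ne j}\theta_i\theta_j\langle a_i,a_j\rangle.$$

Let $\theta^*\in\{\pm1\}^k$ maximize the convex function $\|\sum_i\theta_ia_i\|^2$ on $[-1,1]^k$. The function $H$ is affine in each variable, and on the vertices it differs from this convex function by a constant. So $\theta^*$ also maximizes $H$ on the cube.

The point $X^*=\sum_i\theta_i^*a_i$ has maximal norm in the zonotope $\sum_i[-1,1]a_i$, so it is an extreme point. Its only preimage in the cube is $\theta^*$. Indeed, a preimage with $\theta_i\ne\theta_i^*$ would put both points $X^*\pm(\theta_i-\theta_i^*)a_i$ in the zonotope.

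The event $\|X-X^*\|<\varepsilon$ has positive probability. By compactness, on this event $S\to\theta^*$ uniformly as $\varepsilon\to0$. Conditioning on it gives $c=e^{\max H}$. But also $\mathbb Ee^{H(S)}=c$. Hence $H=\max H$ on the support of $S$, which contains $\{\pm1\}^k$. All coefficients $\langle a_i,a_j\rangle$ with $i\ne j$ therefore vanish. This proves (ii).

### B.3 The number of levels

Let $\omega_1,\dots,\omega_J$ be the distinct eigenvalues of $\Sigma$, with spectral projections $\Pi_l$. Then
$$a_i\cdot A_sa_j=\sum_{l=1}^J\frac{a_i\cdot\Pi_la_j}{\omega_l+s}.$$
If this rational function takes the same value at $J+1$ points, it is constant, and all its residues vanish. By (ii), $J+1$ unbiased levels therefore give $a_i\cdot\Pi_la_j=0$ for all $l$ and all $i\ne j$. The tilt $\pi\propto e^{\mu\cdot A_s\mu/2}\nu_s$ then preserves independence in (6). So $\rho$ is split, and (ii) gives $\mathcal S=(0,\infty)$.

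For optimality, fix distinct levels $s_1,\dots,s_J$ and distinct $\omega_l>0$. Cauchy matrices are invertible, so there are $c_l$ with $\sum_lc_l/(\omega_l+s_j)=1$ for all $j$. Take an orthonormal basis $(e_l,e_l')_{l\le J}$ of $\mathbb R^{2J}$, and let $\Sigma$ act as $\omega_l$ on $e_l$ and $e_l'$. Put
$$a_1=\sum_le_l,\qquad a_2=\sum_l(c_le_l+e_l'),\qquad\pi(\theta_1a_1+\theta_2a_2)\propto e^{\theta_1\theta_2}\quad(\theta\in\{\pm1\}^2).$$
The weights of $\nu_s$ are proportional to $\exp\big(\theta_1\theta_2(1-a_1\cdot A_sa_2)\big)$. By (i) and (ii), $\mathcal S=\{s:a_1\cdot A_sa_2=1\}=\{s_1,\dots,s_J\}$. This proves (iii). $\square$

### B.4 Stability

Write $y=(y',y'')$, with $y'$ in the subspace carrying $\pi$. The two parts are independent, and the first component of $f_s^\star$ is the $d_0$-dimensional denoiser of $y'$. Given $f\in\mathcal F_r$, fix $y''$ at a value where the conditional error is at most its mean, and project the output onto the subspace. This gives a width-$r$ network in dimension $d_0$ with no larger error. So we may assume $d=d_0$.

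If the corollary fails, there are laws $\pi_n$ whose biases at $s$ and $s'$ tend to zero, and which stay at distance at least $\varepsilon$ from all orthogonal products. Pass to a weakly convergent subsequence, with limit $\pi$. As the supports are bounded, it also converges in Wasserstein distance.

The noisy densities and their gradients converge uniformly on $Q$, where the limiting densities are bounded below. So both limiting denoisers lie in the $L^2(Q)$ closure of $\mathcal F_r$. By Appendix A.2, both levels are unbiased for the limit. By Appendix B.3 with $J=1$, $\pi$ is an orthogonal product, a contradiction. $\square$

## C Derivation of Result 2.4

Suppose $\rho$ is split. Since $A_s$ is a polynomial in $\Sigma$, (3) gives $a_i\cdot A_sa_j=a_i\cdot A_s^2a_j=0$ for $i\ne j$. Hence
$$p_s(\mu_0+y)\propto e^{-y\cdot A_sy/2}\prod_{i=1}^k\mathbb E\exp\big(\xi_i\,A_sa_i\cdot y-\tfrac12\xi_i^2\,a_i\cdot A_sa_i\big),\tag{9}$$
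and the directions $A_sa_i$ are orthogonal. This proves (i).

For (ii), by Result 2.1 it suffices to show that a target with uncountably many flat levels is split. We assume from now on that there are uncountably many.

### C.1 Choice of a level with simple zeros

Suppose $p_s=(w\cdot z-c)^mg$ with $m\ge2$, where $w$ is a real unit vector and $g$ is not identically zero on the hyperplane $H=\{w\cdot z=c\}$. By the heat equation, $\partial_sp_s=(w\cdot z-c)^{m-2}\tilde g$, where $\tilde g=\frac12m(m-1)g$ on $H$.

Choose $z_0,v\in(\mathbb Q+i\mathbb Q)^d$ so that the line $z_0+\zeta v$ crosses $H$ transversally, at a parameter $\zeta_0$ where $g\ne0$. Put $P(s,\zeta)=p_s(z_0+\zeta v)$. Then $(s,\zeta_0)$ is a zero of the holomorphic map $(\partial_\zeta^{m-2}P,\partial_\zeta^{m-1}P)$. The Jacobian determinant there is $\partial_s\partial_\zeta^{m-2}P\cdot\partial_\zeta^mP\ne0$, so this zero is isolated. There are countably many triples $(z_0,v,m)$. Hence only countably many levels have a multiple hyperplane.

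A subset of $\mathbb R$ has only countably many points that are isolated from the right. We can therefore fix a flat level $s_0$ whose hyperplanes are all simple, together with flat levels $s_j>s_0$ tending to $s_0$. Write $p=p_{s_0}$ and $Z=Z_{s_0}$.

### C.2 Reflection symmetry

Let $H=\{w\cdot z=c\}\subset Z$. Near a point of $H$ lying on no other hyperplane, the implicit function theorem writes $Z_s$ as a holomorphic graph $w\cdot z=\phi(s,z')$, where $z'$ is the component of $z$ orthogonal to $w$.

A connected holomorphic graph that is an open piece of a union of hyperplanes is affine. So each $\phi(s_j,\cdot)$ is affine, and hence so is $\partial_s\phi(s_0,\cdot)$. Differentiating $p_s=0$ along the graph and using (2) gives
$$\Delta p=\ell\,\partial_wp\quad\text{on }H,\qquad\ell\text{ affine}.\tag{10}$$
By the identity theorem, this holds on all of $H$.

Fix any $z_0\in Z$, and let $w_1,\dots,w_k$ be the normals of the hyperplanes through it. The lowest homogeneous term of $p(z_0+\zeta)$ is a nonzero multiple of $\Pi(\zeta)=\prod_iw_i\cdot\zeta$. The right side of (10) is $O(|\zeta|^{k-1})$. So $\Delta\Pi$, which is homogeneous of degree $k-2$, vanishes on each of the $k$ hyperplanes $w_i\cdot\zeta=0$. Thus $\Delta\Pi=0$.

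By the Schwarz reflection principle, $\Pi$ is odd under reflection in each of these hyperplanes. The set $\{\pm w_1,\dots,\pm w_k\}$ is therefore closed under its own reflections. Non-parallel hyperplanes always meet, so we obtain the following rule, with $\kappa=w\cdot w'$:
$$\{w\cdot z=c\},\ \{w'\cdot z=c'\}\subset Z,\ \ |\kappa|<1\quad\Longrightarrow\quad\{(w'-2\kappa w)\cdot z=c'-2\kappa c\}\subset Z.\tag{11}$$

### C.3 Positivity forces right angles

Call two unit vectors *oblique* if they are neither parallel nor orthogonal. Suppose two hyperplanes of $Z$ have oblique normals. Take the finite reflection-closed set of normals at a point of their intersection. Let $\mathcal R$ consist of its members that are oblique to some other member.

For $w\in\mathcal R$, let $O_w$ be the set of all $c$ with $\{w\cdot z=c\}\subset Z$. This set is nonempty, is invariant under conjugation, and has no accumulation point in $\mathbb C$. It contains no real number, because $p>0$ on $\mathbb R^d$.

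Take $w'\in\mathcal R$ oblique to $w$, and fix $c'\in O_{w'}$. For $c\in O_w$, apply (11) first with the mirror $\{w\cdot z=\bar c\}$ and then with the mirror $\{w\cdot z=c\}$. This gives
$$c'+4i\kappa\operatorname{Im}c\in O_{w'}.$$
So the set $\operatorname{Im}O_w$ has no accumulation point. Hence $\delta(w)=\min_{c\in O_w}|\operatorname{Im}c|$ is attained and is positive.

Choose $w\in\mathcal R$ minimizing $\delta$. Then choose $w'$ minimizing $\delta$ among the members of $\mathcal R$ oblique to $w$, with its sign fixed so that $0<\kappa<1$. Take offsets with $\operatorname{Im}c=\delta(w)$ and $\operatorname{Im}c'=\delta(w')$. The vector $w''=w'-2\kappa w$ lies in $\mathcal R$ and is oblique to $w$. Since $0<2\kappa\delta(w)<2\delta(w')$, rule (11) gives
$$\delta(w'')\le|\delta(w')-2\kappa\delta(w)|<\delta(w').$$
This contradicts the choice of $w'$. The normal directions of $Z$ are therefore given by orthonormal vectors $w_1,\dots,w_k$, with $k\le d$.

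### C.4 The Gaussian factor

By Result 2.1,
$$p(z)\propto e^{-z\cdot Mz/2+v\cdot z}\,\Phi(W^\top z),\qquad W=(w_1,\dots,w_k),\qquad\Phi(\zeta)=\prod_iF_i(\zeta_i),$$
with $M$ real symmetric and $v$ real. Each $F_i$ has zeros, and they are simple. Restricting to $\mathbb Cw_i$ and using (2) gives $|F_i(\zeta)|\le Ce^{C|\zeta|^2}$. This bound justifies the Gaussian integrals below for small $\tau>0$. We claim that
$$w_i\cdot M^nw_j=0\qquad(i\ne j,\ n\ge0).\tag{12}$$

Convolving $p$ with $\mathcal N(0,\tau I)$ and completing the square gives
$$p_{s_0+\tau}(z)=e^{q_\tau(z)}\,\Phi_\tau\big(W^\top(I+\tau M)^{-1}(z+\tau v)\big).$$
Here $q_\tau$ is a polynomial, and $\Phi_\tau$ is the convolution of $\Phi$ with the centred Gaussian of covariance
$$\Omega(\tau)=\tau W^\top(I+\tau M)^{-1}W=\sum_{n\ge0}(-1)^n\tau^{n+1}W^\top M^nW.$$
The argument of $\Phi_\tau$ is an affine surjection onto $\mathbb C^k$. So the zero set of $\Phi_\tau$ is a union of hyperplanes whenever $s_0+\tau$ is flat.

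Suppose (12) fails, and let $n$ be the least exponent for which it does. Then $\Omega_{ij}(\tau)=\gamma_{ij}\tau^{n+1}+O(\tau^{n+2})$ for $i\ne j$, and after relabelling $\gamma_{12}\ne0$. Define $\Psi_\tau$ like $\Phi_\tau$, but with $\Omega$ replaced by its diagonal. It is a product of functions of one variable. Interpolating linearly between the two covariances gives, locally uniformly,
$$\Phi_\tau-\Psi_\tau=\tau^{n+1}\Big(\sum_{i<j}\gamma_{ij}\,\partial_i\partial_j\Phi+o(1)\Big).$$

Work near a point where $F_1$ vanishes and the other factors do not. Both $\Phi_\tau$ and $\Psi_\tau$ tend to $\Phi$, and $\partial_1\Phi\ne0$ there. The zero set of $\Psi_\tau$ is $\{\zeta_1=c_\tau\}$ for some constant $c_\tau$. By Rouché's theorem and the last display, the zero set of $\Phi_\tau$ is a holomorphic graph
$$\zeta_1=c_\tau-\tau^{n+1}\Big(\sum_{j\ge2}\gamma_{1j}\frac{F_j'(\zeta_j)}{F_j(\zeta_j)}+o(1)\Big).$$
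This graph is affine along a sequence $\tau\downarrow0$, so $F_2'/F_2$ is affine. That is impossible, because $F_2$ has a zero. This proves (12).

### C.5 Recovering the target

By (12), the spaces $V_i=\operatorname{span}\{M^nw_i:n\ge0\}$ are orthogonal. They are invariant under $M$, and so is the orthogonal complement $V_0$ of their sum. Thus $p$ is a product of densities on $V_0,\dots,V_k$. Dividing its characteristic function by that of the noise shows that the projections of $x_1$ on these spaces are independent, and that the projection on $V_0$ is Gaussian.

For $i\ge1$, the noisy density on $V_i$ is $F_i(w_i\cdot y)$ times the exponential of a quadratic. Given $w_i\cdot y$, the remaining coordinates are Gaussian, with affine mean and constant covariance. So the noisy projection is a random multiple of a fixed unit vector $a_i\in V_i$, plus an independent Gaussian.

Write the projection of $x_1$ on $V_i$ as $Ua_i+Y$, with $Y\perp a_i$. Dividing out the noise once more gives
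$$\mathbb Ee^{i\theta U+i\omega\cdot Y}=\chi(\theta)\exp\big(i\bar y\cdot\omega-\theta\,b\cdot\omega-\tfrac12\omega\cdot S\omega\big),$$
where $\bar y,b,S$ are real and $\chi$ is continuous with $\chi(0)=1$. Setting $\theta=0$ shows that $Y$ is Gaussian with covariance $S$. The left side is bounded, so taking $\theta\ne0$ small and $\omega\in\ker S$ shows that $b=Su$ for some $u$.

Replacing $\omega$ by $\omega-\theta u$ removes the cross term. Hence $\xi_i=U-u\cdot Y$ is independent of $Y$, and the projection equals $\xi_ia_i$ plus an independent Gaussian in $V_i$. Summing over the spaces gives (3), since the total Gaussian covariance leaves each $V_i$ invariant. $\square$

## D Derivation of Result 4.1

A ReLU network is affine on some open set. If it equals the analytic function $f_s^\star$, then $f_s^\star$ is affine. So $p_s$ is Gaussian, and hence so is $\rho$.

For tanh, let $\mathcal T_0$ be the space of real affine functions on $\mathbb R^d$, and put
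$$\mathcal T_{l+1}=\mathcal T_l+\operatorname{span}\{\tanh g:g\in\mathcal T_l\}.$$
Every output of a finite tanh network lies in some $\mathcal T_l$.

We work in the fraction field of the complex-valued real-analytic functions on $\mathbb R^d$. Let $E_1$ be the subfield of quotients of entire functions, and let $E_{l+1}=E_l(e^g:g\in\mathcal T_l)$. Each $E_l$ is closed under differentiation. It contains $\mathcal T_l$ and the exponentials of the members of $\mathcal T_{l-1}$. We prove that, for all $l\ge1$,
$$(\mathrm P_l)\quad g\in\mathcal T_l,\ e^g\in E_l\ \Longrightarrow\ g\in\mathcal T_{l-1};\qquad\qquad(\mathrm Q_l)\quad\mathcal T_{l+1}\cap E_l=\mathcal T_l.$$
The coordinates of $f_s^\star$ lie in $E_1$, so the statements $(\mathrm Q_l)$ place them in $\mathcal T_1$, as required.

We use one elementary fact. If a meromorphic germ $g$ has a pole along a smooth hypersurface, then $\nabla g$ has a pole of order at least two. So $\nabla g$ is not of the form $\nabla R/R$ with $R$ meromorphic.

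**Proof of $(\mathrm P_1)$.** Let $g\in\mathcal T_1\setminus\mathcal T_0$. Write $g=g_0+\sum_jc_j\tanh g_j$, where $g_0$ is affine, $c_j\ne0$, and the $g_j$ are nonconstant affine functions, distinct up to sign. Let $g_1$ have the largest gradient. The hyperplane $\{g_1=i\pi/2\}$ is a pole of $\tanh g_j$ only if $g_j$ is an odd integer multiple of $g_1$, which forces $j=1$. So $g$ has a pole, and $e^g\notin E_1$.

**Automorphisms.** Assume $(\mathrm P_l)$, and let $\mathcal U$ be a linear complement of $\mathcal T_{l-1}$ in $\mathcal T_l$. We first show that the functions $e^u$, $u\in\mathcal U$, are linearly independent over $E_l$.

If not, normalize a shortest relation as $1+\sum_jR_je^{u_j}=0$, with nonzero $R_j\in E_l$ and distinct nonzero $u_j\in\mathcal U$. Any partial derivative of this relation is shorter, so it vanishes term by term. Each $R_je^{u_j}$ is then a nonzero constant, contradicting $(\mathrm P_l)$.

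Thus $E_{l+1}$ is the fraction field of the group algebra $E_l[\mathcal U]$. Every real-linear map $\lambda:\mathcal T_l\to\mathbb C$ vanishing on $\mathcal T_{l-1}$ therefore defines an automorphism $\gamma$ of $E_{l+1}$. It fixes $E_l$, sends $e^g$ to $e^{g+\lambda(g)}$ for $g\in\mathcal T_l$, and commutes with differentiation.

**Proof of $(\mathrm Q_l)$ and $(\mathrm P_{l+1})$.** Let $g\in\mathcal T_{l+1}\setminus\mathcal T_l$. Write $g=g_0+\sum_jc_j\tanh g_j$, where $g_0\in\mathcal T_l$, $c_j\ne0$, and the $g_j\in\mathcal T_l\setminus\mathcal T_{l-1}$ are distinct up to sign.

Choose a real linear functional $\lambda_0$ that vanishes on $\mathcal T_{l-1}$ but on none of the $g_j$. After changing signs, reordering and scaling, we have $1=\lambda_0(g_1)\ge\lambda_0(g_j)>0$. By analyticity, there is $y_0\in\mathbb R^d$ with $\nabla g_1(y_0)\ne0$ and $g_j(y_0)\ne g_1(y_0)$ for all $j\ge2$. Take $\lambda=(i\pi/2-g_1(y_0))\lambda_0$. Then
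$$\gamma g=g_0+\sum_jc_j\tanh\big(g_j+\lambda(g_j)\big).$$
At $y_0$, the first argument equals $i\pi/2$. Every other argument has either imaginary part in $(0,\pi/2)$ or nonzero real part. So $\gamma g$ has a pole along a smooth complex hypersurface through $y_0$.

Since $g$ is analytic at $y_0$, we have $\gamma g\ne g$, and so $g\notin E_l$. This proves $(\mathrm Q_l)$. If $e^g=R\in E_{l+1}$, then $\nabla(\gamma g)=\nabla(\gamma R)/\gamma R$, which the pole forbids. This proves $(\mathrm P_{l+1})$ and completes the induction. $\square$
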